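# A Short Proof of Asymptotic Optimality in Dynamic Matching for Ride Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Özkan and Ward (2020) study a ride-sharing market with time-varying Poisson arrivals, drivers who abandon at a time-varying rate, and customers who may refuse an offer. They prove that, over a finite horizon and as the market grows, a continuous linear program (CLP) almost surely bounds the scaled value of every admissible matching policy, and that randomized policies built from the CLP approach this bound when matches have unit weight. We give short, self-contained proofs of both results under the original assumptions. For the bound, we replay the offers made along a sample path on a deterministic clock. Deleting a small initial part of the result leaves a feasible solution of the CLP. For attainment, we examine each queue at the last time a match was lost for lack of a driver. Neither argument uses subsequential limits or a regulator mapping. The proofs also give an almost sure error bound, and they show that a single randomized policy attains the CLP value in the limit for any given real weights.

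**Keywords:** ride sharing • dynamic matching • continuous linear program • asymptotic optimality

## 1. Introduction

A ride-sharing platform holds idle drivers in several queues, one for each area of a city. When a customer appears, the platform may offer her a driver, and she accepts if the pickup is quick enough. Drivers who are not matched may give up and leave. All rates can change over the day. The platform seeks the largest total weight of matches over a fixed horizon.

Offering the nearest driver can be a mistake, because that driver may be needed for demand that has yet to arrive. Özkan and Ward (2020) capture this trade-off in a continuous linear program (CLP). Their main theorem states that, in a large market, no admissible policy beats the value of the CLP, on almost every sample path. A companion theorem shows that a randomized policy can track feasible solutions of the CLP.

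The obstacle in the main theorem is that a sample path is not a solution of the CLP. Its offers occur at discrete random times, and it may use slightly more drivers and customers than the CLP provides. The original proof removes these defects by extracting fluid limits, characterizing them, and differentiating them.

We remove the defects at a fixed market size $n$. We give the $k$th customer of each type the time slot in which the expected scaled demand of the limit model rises from $(k-1)/n$ to $k/n$, and we repeat her offer throughout that slot. The demand constraints of the CLP then hold exactly. The supply constraints fail by at most a small amount $\epsilon$, and discarding the first $\epsilon$ units of consumption in each area restores them at all times.

### 1.1. Contributions of This Paper

**Proving the CLP Upper Bound Directly.** Theorem 1 contains theorem 1 of Özkan and Ward (2020), with the same model, policies, assumptions, and almost sure conclusion. The original argument occupies their appendices A, B, and F. It needs relative compactness in path space, fluid equations, an auxiliary CLP, and a strong law for triangular arrays with randomly shifted indices. Ours needs one elementary martingale estimate, integration by parts, and the construction just described.

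**Attaining the Bound Without a Regulator Mapping.** Theorem 2 contains their theorem 2, whose proof occupies their appendices C and D and develops a nonlinear regulator mapping. We deduce it in a few lines from an identity already used for Theorem 1. It covers every Borel feasible solution, rather than only simple functions, and every driver–customer pair separately. Their $\epsilon$-optimality result for unit weights thereby becomes exact asymptotic optimality for real weights (Corollary 1).

In both theorems, the error is almost surely at most of order $\sqrt{(\log n)/n}$ plus the distance of the scaled parameters and initial queues from their limits.

Section 2 recalls the model, Section 3 states the results, and Section 4 concludes. Complete proofs are in the appendices.

### 1.2. Literature Review

The closest work is Özkan and Ward (2020), and we know of no other proof of their theorems. The model, the CLP, and the randomized policy are theirs. We also keep two of their ideas: centering the acceptance indicators to obtain martingale differences, and writing matches as attempts minus losses. None of their lemmas is assumed here.

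Bounding a stochastic control problem by a fluid problem and then tracking the fluid solution is an established method; see Bäuerle (2000), Maglaras (2000), and Nazarathy and Weiss (2009). Avrachenkov et al. (2011) study convergence rates of tracking policies. For matching, Aveklouris et al. (2021) use a fluid model to treat general patience distributions, with constant arrival rates and a long-run average objective.

Short proofs of linear programming bounds for matching with abandonment are obtained by taking expectations of the flows, as in Collina et al. (2020) and He et al. (2026, lemma 1). Those results concern constant rates and expected values. They do not give the almost sure bound with time-varying rates considered here.

Our analytic tools are classical. Estimating a Poisson process uniformly before substituting a random clock is the method of Kurtz (1978) and Mandelbaum et al. (1998). Lemma A.1 is the usual Chernoff and Azuma–Hoeffding calculation. Looking at the last visit to zero is the standard device for the one-dimensional Skorokhod problem; see Reed et al. (2013) for that problem with state-dependent drift. Existence of an optimal CLP solution follows from weak compactness, as in Levinson (1966) and the original paper. What we add is the conversion of a sample path into an exactly feasible CLP solution, which makes these tools sufficient.

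### 1.3. Notation and Terminology

The horizon $T$ is fixed, $\|f\|:=\sup_{0\le t\le T}|f(t)|$, and $\mathbb I$ denotes an indicator. Stieltjes integrals $\int_0^t$ are over $(0,t]$, and $\int f\,dU$ is the function $t\mapsto\int_0^t f\,dU$. For random sequences, $Z_n=O(\eta_n)$ means that $\limsup_n|Z_n|/\eta_n<\infty$ almost surely (a.s.). The index $i$ ranges over driver types $1,\dots,N$, and $j$ ranges over customer types $1,\dots,J$.

## 2. The Ride-Sharing Model

We describe the market of size $n$. Let $A_i,R_i,E_j$ be independent unit rate Poisson processes, independent of the initial queue lengths $Q_i^n(0)$. Let $\lambda_i^n,\mu_j^n,\theta_i^n$ be nonnegative, deterministic, locally integrable rates, and put
$$
\Lambda_i^n(t):=\int_0^t\lambda_i^n\,ds,\qquad \Gamma_j^n(t):=\int_0^t\mu_j^n\,ds.
$$
Type $i$ drivers arrive according to $A_i\circ\Lambda_i^n$, and each waiting driver abandons at rate $\theta_i^n$. Type $j$ customers arrive according to $C_j^n:=E_j\circ\Gamma_j^n$. The $k$th of them arrives at time $\nu_j^n(k)$, which is $\infty$ if she never arrives.

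Deterministic times $0=\tau_0<\tau_1<\cdots$, tending to infinity, divide time into periods. In period $m$, a type $i$ driver needs time $t_{ij}(m)$ to reach a type $j$ customer, and the $k$th such customer has patience $a_j^k(m)$. The patience variables are independent of each other and of the other primitives, and their laws do not depend on $k$. For $t\in[\tau_m,\tau_{m+1})$, set
$$
Y_{ij}^k(t):=\mathbb I\big(a_j^k(m)\ge t_{ij}(m)\big),\qquad \bar F_{ij}(t):=\mathbf E\,Y_{ij}^k(t),
$$
and set both to zero at $t=\infty$. The acceptance probability $\bar F_{ij}$ is right continuous and has finitely many steps on $[0,T]$.

A policy offers the $k$th type $j$ customer a driver of type $\pi_j^n(k)\in\{0,1,\dots,N\}$, where $0$ means no offer. The cumulative matches and the queue lengths satisfy
$$
D_{ij}^n(t)=\sum_{k\le C_j^n(t)}\mathbb I\big(\pi_j^n(k)=i\big)\,Y_{ij}^k\big(\nu_j^n(k)\big), \tag{1}
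$$
$$
Q_i^n(t)=Q_i^n(0)+A_i\big(\Lambda_i^n(t)\big)-R_i\Big(\int_0^t\theta_i^nQ_i^n\,ds\Big)-\sum_jD_{ij}^n(t)\ \ge 0. \tag{2}
$$
The objective is $\sum_{i,j}w_{ij}D_{ij}^n(T)$, for given real weights $w_{ij}$.

### 2.1. Admissible Policies

Let $\mathcal F_j^n(k)$ be the information available when the $k$th type $j$ customer arrives. It is generated by the arrivals up to and including that time, the queues, abandonments, and matches strictly before that time, and the patience variables of earlier customers. It may also contain independent random numbers used by the policy.

**Definition 1** (Admissible Policies). A policy is admissible if, for all $n,j,k$, the offer $\pi_j^n(k)$ is $\mathcal F_j^n(k)$-measurable and differs from $i$ whenever $Q_i^n(\nu_j^n(k)-)=0$.

This is the class defined by Özkan and Ward (2020, definition 1 and remark 4). We use only two features of the information structure:

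- **(I1)** The fields $\mathcal F_j^n(k)$ increase with $k$. The variables $\nu_j^n(k)$, $\pi_j^n(k)$, and $a_j^r(m)$ for $r<k$ are $\mathcal F_j^n(k)$-measurable.
- **(I2)** Each $a_j^k(m)$ is independent of $\mathcal F_j^n(k)$.

Both hold by construction, as in the original model (see their remark 6). For (I2), note that the history preceding a customer is built, one event at a time, from primitives other than her own patience variables.

## 3. The CLP Upper Bound and a Policy That Attains It

Section 3.1 gives the scaling, Section 3.2 the upper bound, and Section 3.3 the policy.

### 3.1. A Large Market

Write $\bar Q_i^n:=Q_i^n/n$, $\bar D_{ij}^n:=D_{ij}^n/n$, and $\bar C_j^n:=C_j^n/n$. The following assumption is implied by assumptions 1 and 2 of Özkan and Ward (2020), and we impose it from now on.

**Assumption 1** (Large Market). *There are bounded, nonnegative, Lebesgue measurable functions $\lambda_i,\mu_j,\theta_i$ and constants $\bar Q_i(0)\ge0$ such that, with $\Lambda_i(t):=\int_0^t\lambda_i\,ds$,*
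$$
\delta_n:=\sum_i\Big(|\bar Q_i^n(0)-\bar Q_i(0)|+\|\Lambda_i^n/n-\Lambda_i\|+\|\theta_i^n-\theta_i\|\Big)+\sum_j\|\mu_j^n/n-\mu_j\|\to0\quad\text{a.s.}
$$

Put $\Gamma_j(t):=\int_0^t\mu_j\,ds$ and $\eta_n:=\delta_n+\sqrt{(\log n)/n}$. For processes on $[0,T]$, we write
$$
U^n\approx Z^n\quad\text{if}\quad\|U^n-Z^n\|=O(\eta_n).
$$
Because $\eta_n\to0$ a.s., this implies that $U^n-Z^n\to0$ uniformly a.s.

### 3.2. A Pathwise CLP Upper Bound

A *plan* is a family $x=(x_{ij})$ of nonnegative Lebesgue measurable functions on $[0,T]$ with $\sum_ix_{ij}\le1$ for each $j$. Here $x_{ij}(t)$ is the share of type $j$ customers who are offered type $i$ at time $t$. The matches $D^x$ and queues $q^x$ of a plan are defined by
$$
D_{ij}^x(t):=\int_0^t\mu_j\bar F_{ij}x_{ij}\,ds,\qquad
q_i^x(t)+\int_0^t\theta_iq_i^x\,ds+\sum_jD_{ij}^x(t)=\bar Q_i(0)+\Lambda_i(t). \tag{3}
$$
The plan is *feasible* if $q_i^x\ge0$ on $[0,T]$ for every $i$. The CLP of Özkan and Ward (2020, equation (12)) is
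$$
V:=\sup\{W(x):x\text{ is a feasible plan}\},\qquad W(x):=\sum_{i,j}w_{ij}D_{ij}^x(T). \tag{4}
$$

An integrating factor turns feasibility into a budget constraint. Define
$$
g_i(t):=\exp\Big(\int_0^t\theta_i\,ds\Big)\ge1,\qquad
b_i:=\bar Q_i(0)+\int g_i\,d\Lambda_i\ge0,\qquad
u_i^x:=\sum_j\int g_i\,dD_{ij}^x .
$$
Because of abandonment, it takes $g_i(t)$ drivers at time $0$ to supply one driver at time $t$. In these units, $b_i$ is the cumulative supply and $u_i^x$ is the cumulative consumption.

**Lemma 1.**

1. *For every plan, $g_iq_i^x=b_i-u_i^x$. Hence $x$ is feasible if and only if $u_i^x\le b_i$ for all $i$.*
2. *If $\epsilon\ge0$ and a plan satisfies $u_i^x\le b_i+\epsilon$ for all $i$, then $W(x)\le V+N\epsilon\max_{i,j}|w_{ij}|$.*
3. *Some Borel feasible plan $\tilde x$ has $W(\tilde x)=V$.*

Appendix C proves this deterministic lemma. Part 3 is not used in the proof of either theorem.

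**Theorem 1.** *Under Assumption 1, every admissible policy satisfies*
$$
\sum_{i,j}w_{ij}\bar D_{ij}^n(T)\le V+O(\eta_n).
$$
*In particular, $\limsup_{n\to\infty}\sum_{i,j}w_{ij}\bar D_{ij}^n(T)\le V$ a.s.*

We prove Theorem 1 in Appendix A.

### 3.3. An Asymptotically Optimal Randomized Policy

**Definition 2** (Randomized Policy). Let $x$ be a Borel plan. Under $\pi_R(x)$, a type $j$ customer arriving at $t\le T$ independently draws the label $i$ with probability $x_{ij}(t)$, and the label $0$ with the remaining probability. She is offered a type $i$ driver if she draws $i\ge1$ and $Q_i^n(t-)>0$. No other offers are made.

Each decision is a Borel function of the arrival time, the queues just before it, and an independent uniform random number. Thus $\pi_R(x)$ is admissible.

**Theorem 2.** *Suppose Assumption 1 holds and $x$ is a Borel feasible plan. Under $\pi_R(x)$, for all $i$ and $j$,*
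$$
\bar D_{ij}^n\approx D_{ij}^x\qquad\text{and}\qquad\bar Q_i^n\approx q_i^x .
$$

We prove Theorem 2 in Appendix B. Applying it to the plan $\tilde x$ of Lemma 1 shows that the bound in Theorem 1 is attained.

**Corollary 1.** *Under Assumption 1, the policy $\pi_R(\tilde x)$ satisfies $\sum_{i,j}w_{ij}\bar D_{ij}^n(T)=V+O(\eta_n)$. Its scaled value therefore converges to $V$ a.s., and it is asymptotically optimal among admissible policies.*

## 4. Concluding Remarks

Both theorems rest on the fact that the stochastic queue obeys the budget identity of the CLP up to a small error (Lemma A.2). Because queues are nonnegative, no policy can overspend by much, which gives the upper bound. Because the randomized policy loses a match only when a queue is empty, it has nearly exhausted the budget whenever it does so, which gives attainment.

The results of Özkan and Ward (2020) on myopic policies and pricing also rely on deterministic comparisons between optimization problems, which we have not revisited. Our argument uses the fact that the abandonment rate is linear in the queue length, and it does not cover general patience distributions for drivers.

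## Appendix A. Proof of Theorem 1

### A.1. Preliminary Results

If $f$ and $U$ are right continuous and of bounded variation on $[0,T]$, then integration by parts gives
$$
\int_0^tf\,dU=f(t)U(t)-f(0)U(0)-\int_0^tU(s-)\,df(s).
$$
Thus $\|\int f\,dU\|\le(2\|f\|+\mathrm{TV}(f))\|U\|$, where TV denotes total variation. For a fixed such $f$ and processes with such paths, it follows that
$$
U^n\approx Z^n\quad\Longrightarrow\quad\int f\,dU^n\approx\int f\,dZ^n. \tag{A.1}
$$
We use (A.1) only with $f=g_i$ and $f=\bar F_{ij}$.

**Lemma A.1.** *Let $K>0$ be a constant. For all large $n$, let $M^n$ be either*

*(a) a Poisson process minus its mean function, on a compact interval over which the total mean is at most $Kn$; or*

*(b) the sequence of partial sums of $\lfloor Kn\rfloor$ martingale differences with values in $[-1,1]$.*

*Then $\sup|M^n|/n=O(\sqrt{(\log n)/n})$, whatever the dependence between different $n$.*

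**Proof.** Because $e^y\le1+y+y^2$ for $|y|\le1$, the terminal value of $M^n$ satisfies $\mathbf E\exp(sM^n_{\rm end})\le\exp(Kns^2)$ for $|s|\le1$. In case (a), this follows from the formula $\exp(c(e^s-1-s))$ for a centered Poisson variable with parameter $c$. In case (b), it follows by conditioning successively, each step contributing a factor of at most $1+s^2$.

Take $s=\sqrt{(\log n)/n}$. Doob's maximal inequality for the submartingales $\exp(\pm sM^n)$ gives
$$
\mathbf P\big(\sup|M^n|\ge(K+2)ns\big)\le2\exp\big(Kns^2-(K+2)ns^2\big)=2n^{-2}.
$$
The Borel–Cantelli lemma finishes the proof. □

By part (a) and Assumption 1,
$$
(A_i\circ\Lambda_i^n)/n\approx\Lambda_i,\qquad\bar C_j^n\approx\Gamma_j. \tag{A.2}
$$

**Lemma A.2** (Budget Identity). *Under any admissible policy,*
$$
g_i\bar Q_i^n\approx b_i-\sum_j\int g_i\,d\bar D_{ij}^n .
$$

**Proof.** By (2) and (A.2), a.s. $\|\bar Q_i^n\|\le\bar Q_i(0)+\Lambda_i(T)+1$ for all large $n$. Hence there is a constant $K$ such that a.s. $\int_0^T\theta_i^nQ_i^n\,ds\le Kn$ for all large $n$. Lemma A.1(a) controls $R_i(v)-v$ simultaneously for all $v\in[0,Kn]$, so
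$$
\frac1nR_i\Big(\int_0^\cdot\theta_i^nQ_i^n\,ds\Big)\approx\int_0^\cdot\theta_i^n\bar Q_i^n\,ds\approx\int_0^\cdot\theta_i\bar Q_i^n\,ds.
$$
Dividing (2) by $n$ now gives
$$
\bar Q_i^n+\int_0^\cdot\theta_i\bar Q_i^n\,ds+\sum_j\bar D_{ij}^n\approx\bar Q_i(0)+\Lambda_i .
$$
Apply (A.1) with $f=g_i$. The claim follows because $g_i\,(d\bar Q_i^n+\theta_i\bar Q_i^n\,dt)=d(g_i\bar Q_i^n)$ and $\bar Q_i^n(0)\approx\bar Q_i(0)$. □

### A.2. From a Sample Path to a Plan

Fix an admissible policy. For $v\ge0$ and $t\in[0,T]$, define
$$
h_{ij}^n(v):=\mathbb I\big(\pi_j^n(\lfloor nv\rfloor+1)=i\big),\qquad x_{ij}^n(t):=h_{ij}^n\big(\Gamma_j(t)\big).
$$
A customer receives at most one offer, so $x^n$ is a plan on every sample path. The value $x^n(t)$ may depend on decisions made after time $t$. This is harmless, because we only substitute $x^n$ into the deterministic Lemma 1. We claim that
$$
\bar D_{ij}^n\approx D_{ij}^{x^n}. \tag{A.3}
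$$

Fix $i$ and $j$, and let $H^n(v):=\int_0^vh_{ij}^n(y)\,dy$. This function is 1-Lipschitz, and
$$
H^n\big(\bar C_j^n(t)\big)=\frac1n\sum_{k\le C_j^n(t)}\mathbb I\big(\pi_j^n(k)=i\big),\qquad
H^n\big(\Gamma_j(t)\big)=\int_0^t\mu_jx_{ij}^n\,ds. \tag{A.4}
$$
The second equality is the substitution $y=\Gamma_j(s)$, valid because $\Gamma_j$ is nondecreasing and absolutely continuous. By (1) and the first equality,
$$
\bar D_{ij}^n(t)-\int_0^t\bar F_{ij}\,d(H^n\circ\bar C_j^n)=\frac1n\sum_{k\le C_j^n(t)}X_k^n, \tag{A.5}
$$
where
$$
X_k^n:=\mathbb I\big(\pi_j^n(k)=i\big)\Big(Y_{ij}^k\big(\nu_j^n(k)\big)-\bar F_{ij}\big(\nu_j^n(k)\big)\Big)\in[-1,1].
$$

By (I1), $X_k^n$ is $\mathcal F_j^n(k+1)$-measurable. Given $\mathcal F_j^n(k)$, the offer and the period of arrival are known, while by (I2) the patience variable for that period keeps its law. Hence $\mathbf E[X_k^n\mid\mathcal F_j^n(k)]=0$. With $K=\Gamma_j(T)+1$, (A.2) shows that a.s. $C_j^n(T)\le Kn$ for all large $n$. Lemma A.1(b) therefore bounds (A.5) uniformly in $t$, and
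$$
\bar D_{ij}^n\approx\int\bar F_{ij}\,d(H^n\circ\bar C_j^n)\approx\int\bar F_{ij}\,d(H^n\circ\Gamma_j)=D_{ij}^{x^n}.
$$
The middle step uses $\|H^n\circ\bar C_j^n-H^n\circ\Gamma_j\|\le\|\bar C_j^n-\Gamma_j\|$, (A.2), and (A.1). The last step uses (A.4). This proves (A.3).

By (A.3), (A.1), Lemma A.2, and $\bar Q_i^n\ge0$,
$$
u_i^{x^n}\approx\sum_j\int g_i\,d\bar D_{ij}^n\approx b_i-g_i\bar Q_i^n\le b_i .
$$
So Lemma 1, part 2, applies to $x^n$ with $\epsilon=O(\eta_n)$. Using (A.3) once more,
$$
\sum_{i,j}w_{ij}\bar D_{ij}^n(T)=W(x^n)+O(\eta_n)\le V+O(\eta_n).\qquad\square
$$

## Appendix B. Proof of Theorem 2

We use the thinning theorem for Poisson processes (Last and Penrose 2017, chapter 5): if each point $t$ of a Poisson process with rate $\rho$ is kept independently with probability $p(t)$, where $p$ is Borel, then the kept points form a Poisson process with rate $\rho p$.

Let $P_{ij}^n(t)$ count the type $j$ customers in $[0,t]$ who draw the label $i$ and would accept a type $i$ driver, whether or not one is present. By thinning, $P_{ij}^n$ is Poisson with rate $\mu_j^n\bar F_{ij}x_{ij}$. Lemma A.1(a) and Assumption 1 give
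$$
\bar P_{ij}^n:=P_{ij}^n/n\approx D_{ij}^x. \tag{B.1}
$$

Fix $i$, and let $L^n:=\sum_j(\bar P_{ij}^n-\bar D_{ij}^n)$ be the scaled number of lost matches. Each summand starts at zero, is nondecreasing, and jumps only when a customer finds queue $i$ empty. Almost surely no driver arrives at the same instant as a customer, so $\bar Q_i^n=0$ at every jump time of $L^n$.

By Lemma A.2, (B.1), (A.1), and Lemma 1, part 1,
$$
g_i\bar Q_i^n\approx b_i-u_i^x+\int g_i\,dL^n=g_iq_i^x+\int g_i\,dL^n .
$$
That is,
$$
\epsilon_n:=\Big\|\int g_i\,dL^n-g_i(\bar Q_i^n-q_i^x)\Big\|=O(\eta_n). \tag{B.2}
$$
If $L^n(T)>0$, let $\sigma$ be the last jump time of $L^n$ in $[0,T]$. Because $g_i\ge1$, $\bar Q_i^n(\sigma)=0$, and $q_i^x\ge0$,
$$
L^n(T)=L^n(\sigma)\le\int_0^\sigma g_i\,dL^n\le g_i(\sigma)\big(\bar Q_i^n(\sigma)-q_i^x(\sigma)\big)+\epsilon_n\le\epsilon_n .
$$
Thus $L^n(T)\le\epsilon_n$ in all cases. It follows that $\|\bar P_{ij}^n-\bar D_{ij}^n\|\le\epsilon_n$ for each $j$, and (B.1) gives $\bar D_{ij}^n\approx D_{ij}^x$. Finally, (B.2) gives
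$$
\|\bar Q_i^n-q_i^x\|\le\epsilon_n+g_i(T)L^n(T)=O(\eta_n).\qquad\square
$$

## Appendix C. Proof of Lemma 1

**Part 1.** Any solution $q_i^x$ of (3) is absolutely continuous. By the product rule, (3) is equivalent to $q_i^x(0)=\bar Q_i(0)$ together with $d(g_iq_i^x)=g_i\,d\Lambda_i-\sum_jg_i\,dD_{ij}^x$. Its unique solution is therefore $(b_i-u_i^x)/g_i$.

**Part 2.** The function $u_i^x$ is continuous, nondecreasing, and zero at $0$. Let
$$
s_i:=\max\{t\in[0,T]:u_i^x(t)\le\epsilon\},\qquad y_{ij}(t):=x_{ij}(t)\,\mathbb I(t>s_i).
$$
Then $y$ is a plan, and $u_i^y=\max(u_i^x-\epsilon,0)\le b_i$ because $b_i\ge0$. So $y$ is feasible by part 1. Because $g_i\ge1$, the type $i$ matches removed amount to $\sum_jD_{ij}^x(s_i)\le u_i^x(s_i)\le\epsilon$. Hence
$$
W(x)\le W(y)+N\epsilon\max_{i,j}|w_{ij}|\le V+N\epsilon\max_{i,j}|w_{ij}|.
$$

**Part 3.** Identify plans that agree almost everywhere. The maps $x\mapsto u_i^x(t)$ and $W$ are continuous linear functionals on the Hilbert space $L^2([0,T];\mathbb R^{NJ})$. By part 1, the feasible plans form a closed, bounded, convex set containing $0$. Such a set is weakly compact, so $W$ attains its maximum on it. A maximizing plan agrees with a Borel function outside a Borel null set. Setting all its coordinates to zero on that set gives $\tilde x$. □
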